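\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{conj}{Conjecture}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Trace Proof of Lawrence's Examples\\ for the Quantum Kippenhahn Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constraints of a semidefinite program are encoded by a hermitian linear pencil. Kippenhahn conjectured that a pencil $xH+yK$ with a repeated eigenvalue at every point must split into blocks. Lawrence constructed a one-parameter family of counterexamples in each even order from eight upwards. He showed that, for almost all parameter values, six simple eigenvalues appear when $x$ and $y$ are replaced by two explicit $2\times2$ matrices. His proof rests on a long case analysis of principal minors. We give a short, self-contained proof in which that analysis is replaced by one trace computation, with no minors to evaluate. The proof yields eight simple eigenvalues for all but finitely many parameter values, and a brief supplement raises the count to twelve.
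\end{abstract}

\noindent\emph{Keywords:} linear pencil; Kippenhahn conjecture; simple eigenvalues; Newton's identities.

\section{Introduction}

In semidefinite programming one optimises a linear function over the set on which a matrix, depending affinely on the variables, is positive semidefinite. The basic objects are the following.

\begin{defn}[Linear pencil and spectrahedron]
Hermitian matrices $A_1,\dots,A_g$ of the same order determine the \emph{linear pencil} $L(x)=x_1A_1+\dots+x_gA_g$. Its \emph{spectrahedron} is the set of $x\in\mathbb R^g$ for which $I+L(x)$ is positive semidefinite.
\end{defn}

At a boundary point of the spectrahedron, the gradient of $\det(I+L(x))$ is non-zero exactly when $-1$ is a simple eigenvalue of $L(x)$. It therefore matters whether a pencil has simple eigenvalues. The direct sum of a pencil with itself has none, and in 1951 Kippenhahn proposed that, in two variables, persistent multiplicity always comes from a direct sum.

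\begin{conj}[Kippenhahn \cite{kip}]\label{conj}
If $H$ and $K$ are hermitian and $\det(\lambda I-xH-yK)$ has a repeated factor in $\mathbb C[x,y,\lambda]$, then $H$ and $K$ are simultaneously unitarily similar to block diagonal matrices with smaller blocks. In particular they do not generate the full matrix algebra.
\end{conj}

Shapiro \cite{shapiro} confirmed this for matrices of order at most five. Laffey \cite{laffey} found a counterexample of order eight, and Li, Spitkovsky and Shukla \cite{lss} found counterexamples of order six. Lawrence \cite{burnside,lawrence} gave families, in every even order from eight upwards, in which the determinant is a square. More recently Stessin \cite{stessin}, and Stessin and Yang \cite{sy}, have given necessary and sufficient conditions for the conjectured splitting to occur. Our purpose is to simplify the proofs of the two theorems of \cite{lawrence} on the family constructed there.

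\subsection{Main results}

Throughout, $n\ge4$ is an integer, and
\[
q=\frac{n^2}{2}-1,\qquad d_j=q+j-1,\qquad D=\diag(d_1,\dots,d_n).
\]
We use the $2\times2$ matrices
\[
\alpha=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\beta=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
U=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
For real $b$, form the skew-symmetric matrices of order $2n$
\begin{equation}\label{eq:A}
A_{(b)}=\begin{pmatrix}
d_1U&\alpha&\alpha&\alpha&\alpha&\cdots&\alpha\\
-\alpha&d_2U&b\alpha+\beta&b\alpha\\
-\alpha&-b\alpha-\beta&d_3U\\
-\alpha&-b\alpha&&d_4U\\
-\alpha&&&&d_5U\\
\vdots&&&&&\ddots\\
-\alpha&&&&&&d_nU
\end{pmatrix},\qquad B=I_n\otimes U,
\end{equation}
in which blank blocks are zero. Put $H_{(b)}=A_{(b)}^2$ and $K=A_{(b)}B+BA_{(b)}$. Since $U^2=-I_2$ and $U$ anticommutes with $\alpha$ and $\beta$, we have for every $b$
\begin{equation}\label{eq:K}
K=-2D\otimes I_2 .
\end{equation}

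\begin{theorem}[Lawrence's family {\cite[Theorem 2]{lawrence}}]\label{thm:family}
Let $b\neq0$ be real. Then
\begin{enumerate}
\item for all real $x$ and $y$, every eigenvalue of $xH_{(b)}+yK$ has even multiplicity;
\item the algebra generated by $H_{(b)}$ and $K$ is $M_{2n}(\mathbb C)$.
\end{enumerate}
\end{theorem}

By the first part, the discriminant of $\det(\lambda I-xH_{(b)}-yK)$ with respect to $\lambda$ vanishes identically. This polynomial thus has a repeated factor, and the second part contradicts Conjecture~\ref{conj}. We prove Theorem~\ref{thm:family} directly in Section~\ref{sec:family}.

\subsection{Quantisation}

To \emph{quantise} a pencil is to substitute hermitian matrices for its variables, so that $xH+yK$ becomes $X\otimes H+Y\otimes K$. Klep and Vol\v ci\v c showed that this restores a version of the conjecture.

\begin{theorem}[Quantum Kippenhahn Theorem \cite{kv}]\label{thm:kv}
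If hermitian matrices $A_1,\dots,A_g$ generate $M_d(\mathbb C)$, then $\sum_i X_i\otimes A_i$ has a simple eigenvalue for some hermitian matrices $X_1,\dots,X_g$ of a common order.
\end{theorem}

Derksen, Klep, Makam and Vol\v ci\v c \cite{dkmv} later showed that order $(g+1)d$ suffices. Neither result is used below. The main theorem of \cite{lawrence} says that for the family above an explicit pair of order two will do. We prove it in the following form.

\begin{theorem}[Quantisation of the family]\label{thm:main}
Let $n\ge4$, and set
\[
X=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
Y=\begin{pmatrix}0&q^{-2}\\q^{-2}&1\end{pmatrix},\qquad
L_{(b)}=X\otimes H_{(b)}+Y\otimes K .
\]
Then $L_{(b)}$ has at least eight simple eigenvalues for all but finitely many real $b$.
\end{theorem}

This contains \cite[Theorem 4]{lawrence}, which asserts six simple eigenvalues for almost all $b$. Choosing a non-zero simple eigenvalue $\lambda$, we also see that the monic pencil $I+xH_{(b)}+yK$ has a one-dimensional kernel at $(-X/\lambda,-Y/\lambda)$.

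The only earlier proof we know is Lawrence's, and we take three ideas from it. The matrix $L_{(0)}$ splits into two halves; each half has simple spectrum by Gershgorin's theorem; and the halves can be told apart by a symmetric function of degree four in their eigenvalues. Most of the work in \cite{lawrence} goes into the last point. The principal $4\times4$ minors are sorted into five cases, with further subcases, and summed until nearly everything cancels. A separate argument counts the unshared eigenvalues, and analytic perturbation theory handles $b\ne0$.

Our simplification is to compare traces of powers instead. The two halves are built from $C^TC$ and $CC^T$ for a single matrix $C$, and these have the same spectrum and the same diagonal. In the first four traces, all terms but one therefore agree without being evaluated. The remaining term contributes a non-zero multiple of
\[
q^2-2(q+1)^2+(q+2)^2=2 .
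\]
The number of shared eigenvalues is then bounded by the degree of a polynomial, and unique factorisation takes the place of perturbation theory. The proof occupies Section~\ref{sec:quant}, which is independent of Section~\ref{sec:family}. In Section~\ref{sec:final} we improve eight to twelve.

\section{Lawrence's counterexample to Kippenhahn's Conjecture}\label{sec:family}

Here we prove Theorem~\ref{thm:family}. Fix $b\ne0$ and write $A=A_{(b)}$, $H=H_{(b)}$.

\subsection{The double eigenvalues}

The argument for the first part is that of \cite{burnside,lawrence}. For $x=0$ the claim is visible in \eqref{eq:K}. For $x\neq0$, put $c=y/x$. As $B^2=-I$,
\[
xH+yK=x\bigl((A+cB)^2+c^2I\bigr).
\]
The matrix $A+cB$ is real, skew-symmetric and of even order, so its eigenvalues can be listed as $\pm i\mu_1,\dots,\pm i\mu_n$. Hence all eigenvalues of its square have even multiplicity.

\subsection{The algebra generated}

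We isolate blocks as in \cite{burnside}. By working along the superdiagonal rather than along a row, we avoid any distinction between values of $b$.

Let $\mathcal A$ be the complex algebra generated by $H$ and $K$, and let $\mathcal A_{jk}\subseteq M_2(\mathbb C)$ be the space of $(j,k)$ blocks of its elements. By \eqref{eq:K}, the projections onto the $n$ coordinate pairs are polynomials in $K$. So $\mathcal A$ consists of all matrices whose $(j,k)$ block lies in $\mathcal A_{jk}$ for every $j,k$. Moreover $I_2\in\mathcal A_{jj}$ and $\mathcal A_{jk}\mathcal A_{kl}\subseteq\mathcal A_{jl}$. Squaring \eqref{eq:A} gives
\[
H_{12}=-2\begin{pmatrix}b&1\\0&b\end{pmatrix},\qquad
H_{23}=-\begin{pmatrix}0&b\\b&2\end{pmatrix},\qquad
H_{34}=-\begin{pmatrix}1+b^2&-b\\b&1+b^2\end{pmatrix},
\]
and $H_{j,j+1}=-I_2$ for $4\le j<n$. These blocks and their transposes $H_{j+1,j}$ are invertible, so every $\mathcal A_{jk}$ contains an invertible matrix. The algebra $\mathcal A_{22}$ contains
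\[
I_2,\qquad
\tfrac14H_{21}H_{12}-b^2I_2=\begin{pmatrix}0&b\\b&1\end{pmatrix},\qquad
H_{23}H_{32}-b^2I_2=\begin{pmatrix}0&2b\\2b&4\end{pmatrix}.
\]
These span the symmetric matrices, so $\mathcal A_{22}$ contains the basis $I_2,\alpha,\beta,\alpha\beta$ of $M_2(\mathbb C)$. Therefore $\mathcal A_{jk}\supseteq\mathcal A_{j2}\mathcal A_{22}\mathcal A_{2k}=M_2(\mathbb C)$ for all $j,k$, and $\mathcal A=M_{2n}(\mathbb C)$. \qed

\section{Quantisation of the counterexample}\label{sec:quant}

We first find eight simple eigenvalues at $b=0$, and then let $b$ vary.

Write the standard basis of $\mathbb R^{2n}$ as $u_1,v_1,\dots,u_n,v_n$, and reorder it as
\[
v_1,u_2,\dots,u_n;\quad u_1,v_2,\dots,v_n .
\]
Reading the entries from \eqref{eq:A}, we find that in this basis
\[
A_{(0)}=\begin{pmatrix}0&-C^T\\C&0\end{pmatrix},\qquad
C=\begin{pmatrix}
-d_1&1&1&1&\cdots&1\\
1&d_2&1\\
1&-1&d_3\\
1&&&d_4\\
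\vdots&&&&\ddots\\
1&&&&&d_n
\end{pmatrix}.
\]
Thus $-H_{(0)}=G_1\oplus G_2$, where $G_1=C^TC$ and $G_2=CC^T$, while $-K=2D\oplus2D$. It follows that $-L_{(0)}$ is similar, by a permutation, to $M_1\oplus M_2$, where
\begin{equation}\label{eq:M}
M_i=\begin{pmatrix}G_i&F\\F&E\end{pmatrix},\qquad E=2D,\qquad F=2q^{-2}D .
\end{equation}
Taking inner products of the columns of $C$, and then of its rows, we obtain
\begin{equation}\label{eq:G}
G_i=D^2+\begin{pmatrix}
n-1&r&s&3&\cdots&n-1\\
r&2&t&1&\cdots&1\\
s&t&2&1&\cdots&1\\
3&1&1&1&\cdots&1\\
\vdots&\vdots&\vdots&\vdots&&\vdots\\
n-1&1&1&1&\cdots&1
\end{pmatrix},\qquad
(r,s,t)=\begin{cases}(0,3,0),&i=1,\\(2,1,2),&i=2.\end{cases}
\end{equation}
Here the $(1,j)$ entry for $j\ge4$ is $d_j-d_1=j-1$.

\begin{example}[The smallest case]
For $n=4$ we have $q=7$ and
\[
G_1=\begin{pmatrix}52&0&3&3\\0&66&0&1\\3&0&83&1\\3&1&1&101\end{pmatrix},\qquad
G_2=\begin{pmatrix}52&2&1&3\\2&66&2&1\\1&2&83&1\\3&1&1&101\end{pmatrix}.
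\]
\end{example}

The wide spacing of the diagonal lets us apply a classical result.

\begin{theorem}[Gershgorin {\cite[Theorem 6.1.1]{hj}}]\label{thm:gersh}
Let $(m_{jk})$ be a complex square matrix. If the discs $\{z:|z-m_{jj}|\le\sum_{k\ne j}|m_{jk}|\}$ are pairwise disjoint, then each contains exactly one eigenvalue, counted with multiplicity.
\end{theorem}

\begin{lemma}[Each half has simple spectrum]\label{lem:simple}
For $i=1,2$, the matrix $M_i$ has $2n$ distinct positive eigenvalues.
\end{lemma}

\begin{proof}
Put $\rho=\binom n2+1$. Since $n\ge4$, we have $q\ge7$, $\rho\le q$ and $q\le d_j<2q$. In particular the diagonal entries of $F$ lie between $0$ and $4/q<1$.

The last $n$ discs of $M_i$ therefore have radii less than $1$, and their centres $2d_j$ are spaced $2$ apart. They are disjoint and lie in the strip $0<\operatorname{Re}z<4q+1$.

By \eqref{eq:G}, the off-diagonal entries of $G_i$ are non-negative. They sum to $\binom n2$ in the first row and to at most $2n-3\le\binom n2$ in any other. So the first $n$ discs of $M_i$ have radii less than $\rho$. Their centres increase at each step by at least $(2q+1)-(n-3)=2\rho$. These discs are also disjoint, and they lie in $\operatorname{Re}z>q^2-q\ge6q$, away from the others. Now apply Theorem~\ref{thm:gersh} to the real symmetric matrix $M_i$.
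\end{proof}

The next lemma replaces the analysis of minors. Write $\chi_i(\lambda)=\det(\lambda I-M_i)$.

\begin{lemma}[Trace lemma]\label{lem:trace}
The polynomial $\chi_1-\chi_2$ is non-zero and has degree $2n-4$.
\end{lemma}

\begin{proof}
Since $E$ and $F$ commute, block multiplication in \eqref{eq:M} gives
\begin{align*}
\tr M_i&=\tr\bigl(G_i+E\bigr),\\
\tr M_i^2&=\tr\bigl(G_i^2+2F^2+E^2\bigr),\\
\tr M_i^3&=\tr\bigl(G_i^3+3G_iF^2+3EF^2+E^3\bigr),\\
\tr M_i^4&=\tr\bigl(G_i^4+4G_i^2F^2+4G_iEF^2+2F^4+4E^2F^2+E^4\bigr).
\end{align*}
The terms $\tr G_i^k$ do not depend on $i$, because $\tr(C^TC)^k=\tr(CC^T)^k$. Neither do the terms linear in $G_i$, because $E$ and $F$ are diagonal and $G_1,G_2$ have the same diagonal. This leaves only $4\tr(G_i^2F^2)$.

The $j$th diagonal entry of $G_i^2$ is the sum of the squares of the entries in row $j$ of $G_i$. The triple $(r^2+s^2,\,r^2+t^2,\,s^2+t^2)$ is $(9,0,9)$ for $i=1$ and $(5,8,5)$ for $i=2$. So $G_1^2-G_2^2$ has diagonal $(4,-8,4,0,\dots,0)$, and
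\[
\tr M_1^4-\tr M_2^4=\frac{64}{q^4}\bigl(q^2-2(q+1)^2+(q+2)^2\bigr)=\frac{128}{q^4}.
\]

If a matrix $M$ has characteristic polynomial $\lambda^{2n}+c_1\lambda^{2n-1}+\dots+c_{2n}$, then Newton's identities state that
\[
-kc_k=\tr M^k+c_1\tr M^{k-1}+\dots+c_{k-1}\tr M\qquad(1\le k\le 2n).
\]
Hence $\chi_1$ and $\chi_2$ have the same coefficients $c_1,c_2,c_3$, and the leading term of $\chi_1-\chi_2$ is $-32q^{-4}\lambda^{2n-4}$.
\end{proof}

The coefficient $-32q^{-4}$ agrees with the value reached in \cite{lawrence} by summing minors. To move away from $b=0$ we use a standard fact, whose proof we include.

\begin{lemma}[Persistence of simple roots]\label{lem:generic}
Let $p\in\mathbb R[b,\lambda]$ be monic in $\lambda$. If $p(0,\lambda)$ has $m$ simple roots in $\mathbb C$, then $p(b_0,\lambda)$ has at least $m$ simple roots for all but finitely many real $b_0$.
\end{lemma}

\begin{proof}
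Factor $p$ into irreducible polynomials, each monic in $\lambda$, and let $f$ be the product of the factors that occur exactly once. A simple root of $p(0,\lambda)$ cannot come from a repeated factor, so $\deg_\lambda f\ge m$. No irreducible factor of $f$ divides $\partial_\lambda p$. By Gauss's lemma, $f$ and $\partial_\lambda p$ are coprime in $\mathbb R(b)[\lambda]$, so their resultant is a non-zero polynomial in $b$. If $b_0$ is not one of its zeros, then every root of $f(b_0,\lambda)$ is a simple root of $p(b_0,\lambda)$. These roots are then distinct, and there are $\deg_\lambda f$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An eigenvalue common to $M_1$ and $M_2$ is a root of $\chi_1-\chi_2$, so by Lemma~\ref{lem:trace} there are at most $2n-4$ of them. By Lemma~\ref{lem:simple}, each of $M_1$ and $M_2$ thus has at least four simple eigenvalues that the other lacks. Hence $M_1\oplus M_2$, and with it $L_{(0)}$, has at least eight simple eigenvalues. Apply Lemma~\ref{lem:generic} to $p(b,\lambda)=\det(\lambda I-L_{(b)})$.
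\end{proof}

\section{Final remarks on quantisation}\label{sec:final}

Lemma~\ref{lem:trace} compares the highest coefficients of $\chi_1$ and $\chi_2$. Comparing the lowest ones as well improves the count. For this we use a Schur complement, a device that appears in \cite{lawrence} as the auxiliary matrix for Laffey's example.

\begin{prop}[Twelve simple eigenvalues]
Theorem~\ref{thm:main} holds with twelve in place of eight.
\end{prop}

\begin{proof}
Put $\tau=q^{-4}$, so that $F^2=\tau E^2$. As $\lambda\to0$ we have $E^2(E-\lambda I)^{-1}=E+\lambda I+O(\lambda^2)$. Since $M_i$ has even order,
\begin{align*}
\chi_i(\lambda)&=\det(E-\lambda I)\,\det\bigl(G_i-\lambda I-\tau E^2(E-\lambda I)^{-1}\bigr)\\
&=\det(E-\lambda I)\,\det\bigl(G_i-\tau E-(1+\tau)\lambda I\bigr)+O(\lambda^2).
\end{align*}
Let $J=\diag(-1,1,\dots,1)$ and $N=C-\tau J$. Both $JC-D$ and $CJ-D$ are skew-symmetric, so
\[
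N^TN=G_1-\tau E+\tau^2I,\qquad NN^T=G_2-\tau E+\tau^2I .
\]
Thus $G_1-\tau E$ and $G_2-\tau E$ have the same characteristic polynomial, and $\lambda^2$ divides $\chi_1-\chi_2$. The eigenvalues of $M_1$ and $M_2$ are non-zero by Lemma~\ref{lem:simple}, so at most $2n-6$ are shared. Therefore $L_{(0)}$ has at least twelve simple eigenvalues, and Lemma~\ref{lem:generic} applies as before.
\end{proof}

We have not shown that all $4n$ eigenvalues of $L_{(b)}$ are simple for generic $b$. Nor does our argument address the question, raised in \cite{lawrence}, of whether matrices of order two suffice in Theorem~\ref{thm:kv} for every generating pair.

\end{document}
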